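# The Integer Gap in Mixed-Integer Optimal Control of Many Units with Combinatorial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study *mixed-integer optimal control problems* (MIOCPs) in which $m$ units of weight $1/m$ drive a nonlinear differential equation. The integer control of each unit has arbitrary combinatorial constraints and costs, so refining the time grid need not close the integer gap. We relax these constraints to their convex hull, as the Lagrangian relaxation does. Suppose that the data are bounded with bounded Lipschitz derivatives, and that the units interact only through a common state of fixed dimension. Then every relaxed solution can be rounded to a combinatorially feasible control with state error $O(1/m)$ and objective loss $O(\log m/m^2)$, uniformly in the time grid.

Without path constraints, $\log m/m^2$ is the exact worst-case order of the integer gap. It is NP-hard to approximate the optimal value within a sufficiently small multiple of this order. For data that are Lipschitz in time and at most $\sigma$ switches per unit, the order is $\log\sigma/m^2$ when $4\le\sigma\le m$. If the dynamics may then also depend nonlinearly on the sum of the controls, it is $\sigma\log m/m^2$ when $12\le\sigma\le\sqrt m$.

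**Keywords:** optimal control, MIOCP, combinatorial constraints, Lagrangian relaxation, integer gap, discrepancy

## 1 Introduction

MIOCPs are commonly solved by relaxation and rounding. If the integer controls may switch freely, the rounding error vanishes with the grid size [17]. In practice, however, pumps, generators and valves have switching limits, dwell times and start-up costs. Rounding under such constraints leads to the *combinatorial integral approximation problem* (CIAP) [18], whose optimal value need not vanish on fine grids [19].

Jung, Reinelt and Sager [12] analyze the Lagrangian relaxation of the CIAP. They determine it explicitly in the absence of combinatorial constraints. They also show by an example that a switching constraint can leave a large duality gap, and they propose the study of such constraints as future work. The question behind this is when, and how accurately, relaxation and rounding solve an MIOCP whose combinatorial constraints are fixed.

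We first show that cost-preserving rounding is accurate precisely when the edges of the feasibility polytope are short. A natural source of short edges is a system with many small units, and for such systems we determine the gap. Assume smooth data, a common state of fixed dimension, $m$ units of equal weight and no path constraints. The worst-case orders are then as follows, where the last two rows also assume Lipschitz dependence on time.

| Interaction of the units | Restriction on each unit | Integer gap |
|---|---|---|
| through the common state | none | $\Theta(\log m/m^2)$ |
| through the common state | at most $\sigma$ switches, $4\le\sigma\le m$ | $\Theta(\log\sigma/m^2)$ |
| also through the sum of the controls | at most $\sigma$ switches, $12\le\sigma\le\sqrt m$ | $\Theta(\sigma\log m/m^2)$ |

The constants depend neither on the time grid nor on the combinatorial constraints of the units. The units may have their own nonlinear dynamics, and no convexity or second-order optimality condition is needed. In the first row, no polynomial-time bound improves the worst-case order unless P = NP.

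Convex hulls of switching patterns have been used as relaxations in [7]. The classical gap estimates for many units rest on the Shapley–Folkman lemma [1]. Their application to unit commitment [4] gives a bound proportional to the number $n_t$ of time steps; see [13] for refinements. For a smooth function of an aggregate of dimension $d$, Bonnans et al. [6] obtain $O(\min\{d,m\}/m^2)$. In control problems $d$ grows with $n_t$, so this is $O(1/m)$ on fine grids. The same order $1/m$ is obtained for a mean-field relaxation in [22]. The bounds above replace the factor $\min\{n_t,m\}$ by the sharp factors in the table, and they cover nonlinear, nonconvex coupling.

Our rounding is a partial coloring method in the sense of Beck [3]. The idea of moving deterministically in a subspace on which first-order changes vanish is taken from [14, 15]. For independent units, the maximum norm estimate in Theorem 4 can also be derived from Banaszczyk's theorem [2]. Its $L^2$ estimate parallels the known bound for families of permutations [9]. The main additional steps are a simultaneous bound on the iterated integrals of the rounding error, an expansion that reduces nonlinear dynamics to these integrals, and the matching lower bounds.

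Section 2 introduces the problem, its relaxation and the rounding algorithm. Section 3 proves the upper bounds, with the main result in Theorem 7. Section 4 gives the worst-case instances and the hardness result, and Section 5 concludes.

## 2 Problem formulation

We state the control problem in Section 2.1 and its relaxation in Section 2.2. Section 2.3 relates rounding to the feasibility polytope, and Section 2.4 describes the algorithm.

### 2.1 The mixed-integer optimal control problem

The time horizon is $[0,1]$. Unit $i\in\{1,\dots,m\}$ has a weight $w_i>0$, where
$$\sum_i w_i=1,\qquad \delta:=\max_i w_i .$$
Its control $v_i$ is chosen from a finite set $\Omega_i$ of *schedules*. These are piecewise constant functions with values in the unit ball of $\mathbb R^{n_v}$. The time grid and all combinatorial constraints of the unit are encoded in $\Omega_i$. Each schedule has an arbitrary cost $\varphi_i(v_i)$.

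There is a common state $x(t)\in\mathbb R^{n_x}$, and each unit may have a private state $y_i(t)$ of any dimension. For fixed initial values we minimize
$$\Phi(x(1))+\sum_i\varphi_i(v_i)\tag{1a}$$
subject to
$$\dot x=\sum_i w_i f_i(t,x,u,y_i,v_i),\qquad \dot y_i=g_i(t,x,u,y_i,v_i),\qquad u=\sum_i w_iv_i .\tag{1b}$$
Running costs can be included as a component of $x$. We speak of *state coupling* if $f_i$ and $g_i$ do not depend on $u$, and of *direct coupling* otherwise. Path constraints are added in Corollary 8.

**Assumption A.** The functions $f_i,g_i$ are measurable in $t$ and differentiable in $(x,u,y_i)$. These functions and their first derivatives in $(x,u,y_i)$ are bounded by $L$ and are $L$-Lipschitz in $(x,u,y_i)$. The gradient $\nabla\Phi$ is bounded by $L$ and is $L$-Lipschitz.

**Assumption B.** Every schedule switches at most $\sigma\ge1$ times. The functions $f_i,g_i$ and their first derivatives in $(x,u,y_i)$ are $L$-Lipschitz in $t$.

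Assumption A holds throughout. When Assumption B is not made, we set $\sigma=\infty$.

### 2.2 Convexification of the combinatorial constraints

We apply outer convexification to whole schedules. A *column* $j$ consists of a unit $i$ and a schedule $v^j\in\Omega_i$. It inherits the weight $w_j:=w_i$, the cost $\varphi_j:=\varphi_i(v^j)$ and the functions
$$F_j(t,x,u,y):=f_i(t,x,u,y,v^j(t)),\qquad G_j(t,x,u,y):=g_i(t,x,u,y,v^j(t)).$$
A choice of schedules is a binary vector $p=(p_j)$ with exactly one entry 1 per unit. Let $\Omega$ be the nonempty set of admissible choices and $P:=\operatorname{conv}\Omega$. For $q\in P$ we define $x_q$ by
$$\dot x=\sum_jw_jq_jF_j(t,x,u,y_j),\qquad \dot y_j=G_j(t,x,u,y_j),\qquad u=\sum_jw_jq_jv^j,\tag{2}$$
and set $J(q):=\Phi(x_q(1))+\sum_j\varphi_jq_j$. On $\Omega$ this reproduces (1). Hence
$$V_{\rm rel}:=\min_PJ\ \le\ V_{\rm int}:=\min_\Omega J,$$
and the difference is the *integer gap*. Note that $\sum_jw_jq_j=1$ on $P$.

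We allow $\Omega$ to contain joint constraints on several units. Let $s\ge1$ be such that adjacent vertices of $P$ differ in at most $s$ coordinates.

- Without joint constraints, $P$ is a product of simplices, and $s=2$ for all sets $\Omega_i$.
- Suppose each unit has an idle schedule and the non-idle units must be independent in a matroid, for example under a bound on their number. Then $s=4$ suffices. Indeed, the non-idle coordinates range over a matroid polytope, whose edges change at most two coordinates [20, Chapter 40], and they determine the idle coordinates affinely.

The letter $C$ denotes constants that depend only on $L,n_x,n_v,s$ and on the dimension $r$ introduced next.

### 2.3 Combinatorial integral approximation

Given bounded measurable functions $z_j:[0,1]\to\mathbb R^r$ and a vector $\xi=(\xi_j)$, write
$$z[\xi]:=\sum_j\xi_jz_j,\qquad Z[\xi](t):=\int_0^tz[\xi](\tau)\,d\tau .$$
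We use the Euclidean norm $|\cdot|$, the $L^k$ norms $\|\cdot\|_k$ and the $L^2$ product $\langle\cdot,\cdot\rangle$. The smallest face of $P$ containing $q$ is denoted by $\mathcal F(q)$.

The CIAP asks for $p\in\Omega$ with small $\|Z[p-q]\|_\infty$. Since schedules carry costs, rounding should also not increase a given linear function $\ell$; see [5] for a general study of cost-preserving rounding. Let $\varrho$ be the smallest number such that for all $q\in P$ and all linear $\ell$ there is $p\in\Omega$ with
$$\ell(p)\le\ell(q),\qquad\|Z[p-q]\|_\infty\le\varrho .$$
The next statement holds for every set of binary vectors, including the sets $\Omega_d$ of [12].

**Proposition 1.** *Suppose that $\|z[p]\|_\infty\le1$ on $\Omega$. Let $\varepsilon$ be the maximum of $\|Z[p-p']\|_\infty$ over adjacent vertices $p,p'$ of $P$. Then*
$$\varepsilon/2\le\varrho\le4\sqrt{r\varepsilon}.$$

*Proof.* For the lower bound, take the midpoint of a longest edge and a function $\ell$ whose minimizers over $P$ form this edge.

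The upper bound is trivial if $\varepsilon=0$ or $r\varepsilon\ge1$. Otherwise let $n:=\lceil(r\varepsilon)^{-1/2}\rceil$. Let $q'$ be a vertex minimizing $\ell$ over the polytope
$$\{p\in P: Z[p-q](a/n)=0,\ a=1,\dots,n\}.$$
Then $\ell(q')\le\ell(q)$, $\dim\mathcal F(q')\le nr$ and $\|Z[q'-q]\|_\infty\le2/n$. Let $p$ be a vertex of $\mathcal F(q')$ minimizing $\ell$. Any two vertices of a $k$-dimensional 0/1 polytope are joined by a path of at most $k$ edges [16]. Thus $\|Z[p-q']\|_\infty\le nr\varepsilon$, and $2/n+nr\varepsilon\le4\sqrt{r\varepsilon}$. □

For a single binary control with at most $\sigma$ switches, the relaxed control $1/2$ shows that $\varrho\ge1/(4\sigma+4)$ on every grid. For many units we assume from now on that
$$|z_j(t)|\le w_j,\qquad\operatorname{Var}z_j\le\sigma w_j,\tag{3}$$
where Var is the total variation. Then $\varepsilon\le s\delta$, and Proposition 1 gives the accuracy $C\sqrt\delta$. The following algorithm achieves $C\delta$ and also controls the second-order terms.

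### 2.4 A tailored rounding algorithm

The algorithm halves the dimension of $\mathcal F(p)$ in each phase. In phase $n$, let $p^\circ$ be the starting point of the phase, $p$ the current point and $Y:=z[p-p^\circ]$. Let $\mathcal V$ be the space of directions $\xi$ parallel to $\mathcal F(p)$ that satisfy
$$Z[\xi](a/n)=0,\quad a=1,\dots,n,\tag{4a}$$
$$\ell(\xi)=0,\qquad\xi\cdot(p-p^\circ)=0,\tag{4b}$$
$$\langle z[\xi],Y\rangle=\langle z[\xi],|Y|^2Y\rangle=\langle z[\xi],z[p^\circ-q]\rangle=0 .\tag{4c}$$
We move along a direction $\xi\in\mathcal V$ with
$$|\xi|=1,\qquad\|z[\xi]\|_4^2\le10s\delta^2,\qquad\|z[\xi]\|_2^2\le8s\delta^2\min\{1,\sigma/n\}.\tag{5}$$

**Algorithm 1** Rounding by dimension halving

**Require:** $q\in P$, functions $z_j$ with (3), a linear function $\ell$.
**Ensure:** $p\in\Omega$.

1. Set $p\leftarrow q$ and $\kappa\leftarrow2r+10$. Let $N\ge1$ be the smallest power of two with $\dim\mathcal F(q)\le2\kappa N$.
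2. **for** $n=N,N/2,\dots,1$ **do**
   - Set $p^\circ\leftarrow p$.
   - **while** $\dim\mathcal F(p)>\kappa n$, choose $\xi\in\mathcal V$ with (5) and set $p\leftarrow p+\tau\xi$, where $\tau$ is maximal with $p+\tau\xi\in P$.
3. **return** a vertex of $\mathcal F(p)$ that minimizes $\ell$.

Every step reaches the relative boundary of the current face, so there are at most $\dim\mathcal F(q)$ steps. Phase $n$ starts on a face of dimension at most $2\kappa n$.

## 3 Analysis of the integer gap

We analyze a single phase in Section 3.1 and sum over the phases in Section 3.2. Section 3.3 transfers the result to the nonlinear problem.

### 3.1 A single phase

Let $S$ be the set of coordinates that are not constant on $\mathcal F(p^\circ)$. The edges at a vertex of this face span its direction space, so at most $2\kappa n$ of them form a basis. Therefore
$$|S|\le2\kappa ns.\tag{6}$$

**Lemma 2.** *If $\dim\mathcal F(p)>\kappa n$, then $\mathcal V$ contains a direction with (5).*

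*Proof.* System (4) has $nr+5\le\kappa n/2$ equations. Hence $D:=\dim\mathcal V\ge\kappa n/2$ and $|S|/D\le4s$. Take an orthonormal basis $\xi^1,\dots,\xi^D$ of $\mathcal V$ and independent uniform signs $\epsilon_a$. Then $\xi:=D^{-1/2}\sum_a\epsilon_a\xi^a$ is a unit vector in $\mathcal V$.

Bessel's inequality, applied to each component, gives
$$\sum_a|z[\xi^a](t)|^2\le\sum_{j\in S}|z_j(t)|^2\le|S|\delta^2 .$$
For Euclidean vectors $h_a$ we have $\mathbb E|\sum_a\epsilon_ah_a|^4\le3(\sum_a|h_a|^2)^2$. Thus $\mathbb E\|z[\xi]\|_4^4\le48s^2\delta^4$.

Let $\tilde z_j$ be $z_j$ minus its mean on each of the $n$ intervals $((a-1)/n,a/n)$, and let $\beta:=\delta^2\min\{1,\sigma/n\}$. We have $\|\tilde z_j\|_2^2\le\delta^2$ and
$$\|\tilde z_j\|_2^2=\langle\tilde z_j,z_j\rangle\le\delta\|\tilde z_j\|_1\le\frac\delta n\operatorname{Var}z_j .$$
Hence $\|\tilde z_j\|_2^2\le\beta$. By (4a), replacing $z_j$ by $\tilde z_j$ does not change $z[\cdot]$ on $\mathcal V$. Bessel's inequality therefore gives $\mathbb E\|z[\xi]\|_2^2\le|S|\beta/D\le4s\beta$. Some choice of signs thus satisfies
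$$\frac{\|z[\xi]\|_4^4}{48s^2\delta^4}+\frac{\|z[\xi]\|_2^2}{4s\beta}\le2,\tag{7}$$
which implies (5). □

*Remark.* The left side of (7) is a polynomial of degree four in the signs, so they can be fixed one by one using conditional expectations. Without joint constraints, $\mathcal F(p)$ is determined by the support of $p$. Algorithm 1 then needs a number of arithmetic operations and square roots that is polynomial in $r$ and the support size of $q$, given the integrals of products of at most four components of the $z_j$.

Let $z^{(n)}$ be the value of $Y$ at the end of phase $n$, and let $Z^{(n)}$ be its integral.

**Lemma 3.** *The functions $z^{(n)}$ are pairwise orthogonal, $Z^{(n)}$ vanishes at all multiples of $1/n$, and*
$$\|z^{(n)}\|_4^2\le Cn\delta^2,\qquad\|z^{(n)}\|_2^2\le C\min\{n,\sigma\}\min\{\delta^2,1/n\}.\tag{8}$$

*Proof.* The first two claims follow from the last equation in (4c) and from (4a). By (4b) and (6), the step lengths of the phase satisfy
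$$\sum\tau^2=|p-p^\circ|^2\le|S|\le2\kappa ns.\tag{9}$$

We need the implication
$$\langle H,|Y|^2Y\rangle=0\quad\Longrightarrow\quad\|Y+H\|_4^2\le\|Y\|_4^2+3\|H\|_4^2.\tag{10}$$
To prove it, let $\psi(\theta):=\epsilon+\|Y+\theta H\|_4^4$ with $\epsilon>0$. Then $\psi'(0)=0$ and
$$\psi''(\theta)\le12\int_0^1|Y+\theta H|^2|H|^2\,dt\le12\sqrt{\psi(\theta)}\,\|H\|_4^2 .$$
Hence $(\sqrt\psi)''\le6\|H\|_4^2$. Integrating twice and letting $\epsilon\to0$ gives (10).

By (4c), (5) and (10), one step increases $\|Y\|_4^2$ by at most $30s\delta^2\tau^2$. It increases $\|Y\|_2^2$ by at most $8s\delta^2\min\{1,\sigma/n\}\tau^2$. Together with (9), this gives the first bound in (8) and $\|z^{(n)}\|_2^2\le C\delta^2\min\{n,\sigma\}$.

Finally, $\sum_jw_j|p_j-p_j^\circ|\le2$. So $\|z^{(n)}\|_\infty\le2$ and $\operatorname{Var}z^{(n)}\le2\sigma$. Since $z^{(n)}$ has mean zero on each of the $n$ intervals, $\|z^{(n)}\|_1\le2\sigma/n$. Therefore $\|z^{(n)}\|_2^2\le4\min\{1,\sigma/n\}$, which completes (8). □

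### 3.2 The Lagrangian of the CIAP

Set $\Lambda:=\log(2\min\{\sigma,1/\delta\})$.

**Theorem 4.** *Assume (3). Algorithm 1 returns $p\in\Omega$ with $\ell(p)\le\ell(q)$ such that $z:=z[p-q]$ and $Z:=Z[p-q]$ satisfy*
$$\|Z\|_\infty\le C\delta,\tag{11a}$$
$$|\langle z,MZ\rangle|\le C\delta^2\Lambda\quad\text{for all matrices }M\text{ with }\|M\|\le1,\tag{11b}$$
$$\|z\|_2^2\le C\sigma\delta^2\log(2/\delta).\tag{11c}$$
*The constant depends only on $r$ and $s$.*

*Proof.* The phases preserve $\ell$, and the last step does not increase it. The last step takes place on a face of dimension at most $\kappa$, so it changes at most $\kappa s$ coordinates. We denote its contribution to $z$ by $z^{(1/2)}$. Since $\|z^{(1/2)}\|_\infty\le\kappa s\delta$, the bounds (8) also hold for $n=1/2$. In the sums below, $n$ and $n'$ range over $1/2,1,2,\dots,N$.

Hölder's inequality on intervals of length at most $1/n$ gives
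$$\|Z^{(n)}\|_\infty\le n^{-3/4}\|z^{(n)}\|_4,\qquad\|Z^{(n)}\|_2\le n^{-1}\|z^{(n)}\|_2.\tag{12}$$
By (8), the first bound is at most $C\delta n^{-1/4}$. Summation yields (11a).

Next we claim that
$$|\langle z^{(n)},MZ^{(n')}\rangle|\le\frac{\|z^{(n)}\|_2\,\|z^{(n')}\|_2}{\max\{n,n'\}}.$$
For $n\le n'$ this follows from (12). For $n>n'$ we have $n\ge1$, so $Z^{(n)}(0)=Z^{(n)}(1)=0$. We then integrate by parts and apply (12) to $Z^{(n)}$.

With $\theta_n:=\|z^{(n)}\|_2/\sqrt n$, the claim and a geometric series give
$$|\langle z,MZ\rangle|\le\sum_{n,n'}\theta_n\theta_{n'}\sqrt{\frac{\min\{n,n'\}}{\max\{n,n'\}}}\le C\sum_n\theta_n^2 .$$
By (8), $\theta_n^2\le C\delta^2\min\{1,n_0/n\}$ with $n_0:=\min\{\sigma,\delta^{-2}\}$. The sum is therefore at most $C\delta^2\log(2n_0)$, which proves (11b).

Finally, orthogonality of the phases and (8) give
$$\|z\|_2^2\le2\sum_n\|z^{(n)}\|_2^2\le C\sigma\sum_n\min\{\delta^2,1/n\}\le C\sigma\delta^2\log(2/\delta).\qquad\square$$

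For a target control $\alpha$ and grid points $t_a$, the CIAP with several units and schedule costs reads
$$\min_{p\in\Omega,\ \eta}\ \eta+\sum_j\varphi_jp_j\quad\text{s.t.}\quad\eta\ge\pm\int_0^{t_a}\Big(\sum_jw_jp_jv^j-\alpha\Big)_k\,dt\quad\text{for all }k,a.$$
Let $\eta^*$ be its optimal value. Let $\eta_{LR}$ be the best Lagrangian bound obtained by dualizing the inequalities and keeping $p\in\Omega$, as in [12].

**Corollary 5.** *We have $\eta_{LR}\le\eta^*\le\eta_{LR}+C\delta$, where $C$ depends only on $n_v$ and $s$.*

*Proof.* By [10], $\eta_{LR}$ is the optimal value of the linear program in which $\Omega$ is replaced by $P$. Round its solution by Theorem 4 with $z_j=w_jv^j$, $\ell(p)=\sum_j\varphi_jp_j$ and $\sigma=\infty$. □

Thus the duality gap observed in [12] is at most of the order of the weight of one unit, however long the list of its constraints.

### 3.3 Nonlinear dynamics

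Let $\chi:=0$ for state coupling and $\chi:=1$ for direct coupling.

**Lemma 6.** *For every $q\in P$ there are a linear function $\ell$, a matrix $M$ with $\|M\|\le1$, and functions $z_j$ with (3) and $r=2(n_x+n_v)$, such that the following holds. For all $p\in P$, with $z=z[p-q]$ and $Z=Z[p-q]$,*
$$\|x_p-x_q\|_\infty\le C\big(\|Z\|_\infty+\chi\|z\|_2\big),\tag{13a}$$
$$|J(p)-J(q)-\ell(p-q)|\le C\big(|\langle z,MZ\rangle|+\|Z\|_\infty^2+\chi\|z\|_2^2\big).\tag{13b}$$

*Proof.* We introduce one adjoint per column, then estimate the states, and finally expand the objective. A bar denotes evaluation along the solution of (2) for $q$.

*Adjoints.* Let $H_j:=\lambda(t)\cdot F_j+\mu_j(t)\cdot G_j$, where
$$-\dot\lambda=\sum_jw_jq_j\,\partial_x\bar H_j,\quad\lambda(1)=\nabla\Phi(\bar x(1)),\qquad-\dot\mu_j=\partial_y\bar H_j,\quad\mu_j(1)=0.\tag{14}$$
Since $\sum_jw_jq_j=1$, Gronwall's lemma bounds $|\lambda|+\max_j|\mu_j|$ by $C$. The derivatives $\dot\lambda,\dot\mu_j$ are then bounded by $C$ as well. Put
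$$z_j:=\frac{w_j}{C_0}\big(\bar F_j,\ \partial_x\bar H_j,\ v^j,\ \partial_u\bar H_j\big).$$
For a large enough constant $C_0$, we have $|z_j|\le w_j$.

Under Assumption B, the states and adjoints are $C$-Lipschitz in time and $\operatorname{Var}\bar u\le2\sigma$. Between switches of $v^j$, the vector in parentheses is a $C$-Lipschitz function of these quantities and of $t$. Each switch adds at most $C$ to its variation. So (3) holds after enlarging $C_0$.

Write $C_0z=(a,b,h,b')$ according to the four blocks, and let $A$ and $B$ be the integrals of $a$ and $b$. Note that $h$ is the change of $u$.

*States.* Let $e:=x_p-\bar x$, and let $e_j$ be the change of $y_j$. Put $E:=|e|+\max_j|e_j|$. Then $e=A+\rho$, where
$$\rho(0)=0,\qquad\dot\rho=\sum_jw_jp_j(F_j-\bar F_j)$$
and $F_j$ is evaluated along the solution for $p$. Both $|\dot\rho|$ and $|\dot e_j|$ are at most $C(E+\chi|h|)$. Gronwall's lemma gives
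$$\|E\|_\infty+\|\dot\rho\|_1\le C(\|A\|_\infty+\chi\|h\|_1),\tag{15}$$
which proves (13a).

*Objective.* The function $\Gamma:=\lambda\cdot e+\sum_jw_jp_j\,\mu_j\cdot e_j$ satisfies
$$\Gamma(0)=0,\qquad\Gamma(1)=\Phi(x_p(1))-\Phi(\bar x(1))+O(|e(1)|^2).$$
Its derivative is
$$\dot\Gamma=\lambda\cdot a+\dot\lambda\cdot e+\sum_jw_jp_j\big(H_j-\bar H_j+\dot\mu_j\cdot e_j\big).$$
We expand $H_j-\bar H_j$ to first order and use (14). The terms linear in $e_j$ cancel, and the coefficient of $e$ becomes $b$. With $\nu:=\sum_jw_jq_j\,\partial_u\bar H_j$, we obtain
$$\dot\Gamma=\lambda\cdot a+\nu\cdot h+b\cdot e+b'\cdot h+O(E^2+\chi|h|^2).\tag{16}$$
For state coupling, $\nu=b'=0$. The expression
$$\ell(p-q):=\sum_j\varphi_j(p_j-q_j)+\langle\lambda,a\rangle+\langle\nu,h\rangle$$
is linear in $p-q$ and defines $\ell$.

It remains to estimate the two bilinear terms in (16). We have $|\langle b',h\rangle|\le C\chi\|z\|_2^2$ and $\langle b,e\rangle=\langle b,A\rangle+\langle b,\rho\rangle$. Integration by parts gives $|\langle b,\rho\rangle|\le2\|B\|_\infty\|\dot\rho\|_1$. Finally, $\langle b,A\rangle=C_0^2\langle z,MZ\rangle$, where $M$ maps the first block to the second. Integrating (16) and using (15) proves (13b). □

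**Theorem 7.** *Let Assumption A hold. For every $q\in P$ there is $p\in\Omega$ with the following properties.*

*(i) For state coupling,*
$$\|x_p-x_q\|_\infty\le C\delta,\qquad J(p)\le J(q)+C\delta^2\log(2/\delta).$$
*Under Assumption B, the logarithm can be replaced by $\log(2\min\{\sigma,1/\delta\})$.*

*(ii) For direct coupling under Assumption B,*
$$\|x_p-x_q\|_\infty\le C\delta\sqrt{\sigma\log(2/\delta)},\qquad J(p)\le J(q)+C\sigma\delta^2\log(2/\delta).$$

*The constant depends only on $L,n_x,n_v,s$. In particular, the bounds on $J(p)-J(q)$ also bound $V_{\rm int}-V_{\rm rel}$.*

*Proof.* Run Algorithm 1 with the data of Lemma 6 and insert (11) into (13). □

*Remark.* The point $q$ need not be optimal or stationary. Part (i) allows measurable time dependence, so continuous controls can be frozen at their relaxed values.

*Remark.* The logarithm in (i) comes only from $\langle b,A\rangle$. Suppose that $f_i=f_i^0(t,x)+f_i^1(t,y_i,v_i)$ and that $g_i$ depends on neither $x$ nor $u$. Then $\partial_x\bar H_j$ is the same for all columns of a unit. Hence $b=0$, and the loss is at most $C\delta^2$.

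We now add path constraints $c(x(t))\ge0$, with $c$ being $L$-Lipschitz. Let $V^c_{\rm int}$ be the integer optimum, and let $V^c_{\rm rel}(\epsilon)$ be the relaxed optimum subject to $c(x(t))\ge\epsilon$. Infeasible problems have the value $+\infty$.

**Corollary 8.** *For state coupling,*
$$V^c_{\rm rel}(0)\le V^c_{\rm int}\le V^c_{\rm rel}(C\delta)+C\delta^2\Lambda .$$

*Proof.* Round a solution of the tightened relaxation. By Theorem 7(i), $c$ changes by at most $C\delta$. □

If $V^c_{\rm rel}$ is finite and Lipschitz near zero, the gap is thus $O(\delta)$. This order cannot be improved. Take an odd number $m$ of units with $w_i=1/m$, constant schedules $\pm1$ and $f_i=v_i-1$. For $x(0)=1$ and $c(x)=\Phi(x)=x$, we get $V^c_{\rm rel}(0)=0$ and $V^c_{\rm int}=1/m$.

## 4 Worst-case instances

All instances below have $w_i=1/m$, autonomous dynamics and zero initial values. They have no private states, schedule costs, joint constraints or path constraints. Their data are polynomial and their trajectories stay in a fixed ball. After a cutoff outside this ball, the smoothness conditions in Assumptions A and B hold with an absolute constant $L$.

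### 4.1 State coupling

We identify $\mathbb R^2$ with $\mathbb C$ and use Brockett's nonholonomic integrator
$$\dot x=\frac1m\sum_iv_i,\qquad\dot x_3=\frac1m\sum_i\operatorname{Im}(x^*v_i),\qquad\Phi=x_3(1),\tag{17}$$
where $x^*$ is the complex conjugate of $x$. The schedules are built from the 1-periodic step function $W(t):=\mathrm i^{\lfloor4t\rfloor}$.

**Lemma 9.** *If $u(t)=\sum_{\nu=1}^RX_\nu W(\nu t)$ with real $X_\nu$, then*
$$x_3(1)\ge\frac1{200}\sum_{\nu=1}^R\frac{X_\nu^2}{\nu}.$$

*Proof.* The function $u$ has mean zero. In terms of its Fourier coefficients, Parseval's identity gives
$$x_3(1)=\frac1{2\pi}\sum_{k\ne0}\frac{|\hat u_k|^2}{k}.$$
Direct integration shows that $\hat W_n=\gamma_0/n$ for $n\equiv1\pmod4$, with $|\gamma_0|^2=8/\pi^2$. All other coefficients of $W$ vanish.

Let $Y:=(X_\nu/\sqrt\nu)_\nu\in\ell^2$, and let $D_n$ be the isometry of $\ell^2$ that moves entry $\nu$ to position $n\nu$. Then
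$$\Big(\frac{\hat u_k}{\sqrt k}\Big)_{k>0}=\gamma_0\sum_{n=1,5,9,\dots}n^{-3/2}D_nY,\qquad\Big(\frac{\hat u_{-k}}{\sqrt k}\Big)_{k>0}=-\gamma_0\sum_{n=3,7,\dots}n^{-3/2}D_nY .$$
Put $\theta_+:=\sum_{n=5,9,\dots}n^{-3/2}$ and $\theta_-:=\sum_{n=3,7,\dots}n^{-3/2}$. We have
$$\theta_++\theta_-\le3^{-3/2}+\frac12\int_3^\infty t^{-3/2}\,dt<\frac45 .$$
The triangle inequality yields
$$x_3(1)\ge\frac4{\pi^3}\big((1-\theta_+)^2-\theta_-^2\big)|Y|^2\ge\frac4{25\pi^3}|Y|^2\ge\frac{|Y|^2}{200}.\qquad\square$$

**Proposition 10.** *For $1\le R\le m$ there is an instance of (17) with fewer than $4R$ switches per schedule and*
$$V_{\rm int}-V_{\rm rel}\ge\frac{\log(R+1)}{200\,m^2}.$$

*Proof.* Unit $\nu\le R$ has the two schedules $\pm W(\nu t)$, and the other units have only the schedule 0. By Lemma 9, $V_{\rm rel}=0$, attained at $u=0$. Every integer solution has $X_\nu=\pm1/m$, so the same lemma gives the claim. □

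The choices $R=m$ and $R=\min\{m,\lfloor\sigma/4\rfloor\}$ for $\sigma\ge4$ show that both objective bounds in Theorem 7(i) have the right order.

### 4.2 Limits of polynomial-time bounds

One might hope to reduce the gap by cutting planes or by a stronger relaxation. The next result excludes a better worst-case order. Like the hardness proofs for discrepancy in [8], it starts from set splitting.

**Theorem 11.** *There is $c_1>0$ such that, for system (17) with at most two explicitly given schedules per unit, it is NP-hard to distinguish*
$$V_{\rm int}=0\qquad\text{from}\qquad V_{\rm int}\ge c_1\frac{\log m}{m^2}.$$

*Proof.* We use [21, Lemma 3.2], which is based on [11]. Let $T_1,\dots,T_Q$ be four-element subsets of $\{1,\dots,K\}$ such that every element lies in at most three sets. For some absolute $\gamma>0$, it is NP-hard to distinguish the following cases:

- some $\pm1$ coloring has sum zero on every set;
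- every $\pm1$ coloring has a nonzero sum on at least $\gamma Q$ sets.

We take $K$ copies of such an instance and $m=K^2$ units. The unit for element $e$ in copy $a$ has the schedules
$$\pm\frac13\sum_{b:\,e\in T_b}W\big(((a-1)Q+b)\,t\big).$$
Their values lie in a fixed finite subset of the unit disc. They have polynomially many rational switching times.

A choice of schedules is one coloring for each copy. For $\nu=(a-1)Q+b$, the coefficient $X_\nu$ equals $1/(3m)$ times the sum of the $a$-th coloring over $T_b$.

In the first case we can achieve $u=0$, so $V_{\rm int}=0$ by Lemma 9. In the second case, copy $a$ contributes at least $\gamma Q$ indices $\nu\le aQ$ with $|X_\nu|\ge2/(3m)$. Lemma 9 gives
$$V_{\rm int}\ge\frac1{200}\sum_{a=1}^K\frac{4\gamma}{9m^2a}\ge\frac{\gamma\log m}{900\,m^2}.\qquad\square$$

### 4.3 Direct coupling

We use a result of Franks [9, Proposition 2.13]. There is $c_0>0$ such that for every $d\ge1$, a set of $3^d$ elements has six orderings with the following property. For every $\pm1$ coloring, the squared sums over the $6\cdot3^d$ proper initial segments have mean at least $c_0d$. Here segments are counted with multiplicity, and the empty ones are included.

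**Proposition 12.** *There is $c_2>0$ such that for $12\le\sigma\le\sqrt m$ the problem $\dot x=u^2$, $\Phi=x(1)$ has an instance with at most $\sigma$ switches per schedule and*
$$V_{\rm int}-V_{\rm rel}\ge c_2\frac{\sigma\log m}{m^2}.$$

*Proof.* Let $R$ be the largest power of two with $12R\le\sigma$, and let $d:=\lfloor\log_3(m/R)\rfloor$. Then $R\ge\sigma/24$ and $d\ge\frac12\log_3m$.

Divide $[0,1)$ into $6\cdot3^d$ equal cells, one per initial segment, listed ordering by ordering and by increasing size. Let $\psi_e$ be the indicator function of the cells whose segment contains the element $e$. It has at most 11 switches. For all signs $\epsilon_e$, we have $\|\sum_e\epsilon_e\psi_e\|_2^2\ge c_0d$.

Let $(h_{ab})$ be a Hadamard matrix of order $R$. For each element $e$ and each $a\le R$, one unit has the schedules $\pm v^{e,a}$, where
$$v^{e,a}(t):=h_{ab}\,\psi_e(Rt-b+1)\quad\text{for }t\in[(b-1)/R,\ b/R).$$
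These have at most $12R$ switches. The remaining $m-3^dR$ units have only the schedule 0. Clearly $V_{\rm rel}=0$. For any signs $\epsilon_{e,a}$, orthogonality of the rows of $(h_{ab})$ gives
$$\|u\|_2^2=\frac1{m^2}\sum_{a=1}^R\Big\|\sum_e\epsilon_{e,a}\psi_e\Big\|_2^2\ge\frac{c_0Rd}{m^2}.\qquad\square$$

## 5 Conclusions

We studied relaxation and rounding under fixed combinatorial constraints. Cost-preserving integral approximation is accurate exactly when the feasibility polytope has short edges. With many small units this is the case for any constraints on the individual units, and the Lagrangian bound of the CIAP is then accurate up to a constant multiple of the weight of one unit.

For smooth nonlinear dynamics with state coupling and without path constraints, the integer gap is of second order in this weight, up to a logarithm. The logarithm is necessary, and no polynomial-time bound avoids it in the worst case unless P = NP. Limits on the number of switches reduce the logarithm, and they also give a grid-independent bound for direct coupling.

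The results assume that a relaxed solution is available. As in the usual decomposition, computing a global one is a nonconvex problem in general. We have not optimized the constants or tested Algorithm 1 numerically. Joint constraints that create long edges, such as a switching budget shared by all units, remain to be studied.
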